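# Convergence Rates of Digital Diffusion Network Algorithms with Several Local Minima and Boundary Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate of convergence of the digital diffusion network, an annealing recursion on $\mathbb R^r$ or $[0,1]^r$, without assuming that it converges. The energy has finitely many stationary points, a unique nondegenerate global minimizer and, on $\mathbb R^r$, suitable growth. The noise has an exponential moment. On the cube it is suitably bounded, and the sigmoid is of logistic or arctangent type. If the temperature is asymptotic to $c/\ln t$, with $c$ above the critical depth, and the steps are small and $o(1/\ln t)$, then the scaled error converges weakly to a stationary diffusion. The minimizer may lie on the boundary. Interior coordinates have error of order $(\ln t)^{-1/2}$ and an Ornstein–Uhlenbeck limit. Boundary coordinates have error of order $(\ln t)^{-1}$ and independent limits with exponential marginals. For no admissible non-Gaussian noise can the step condition be relaxed to $O(1/\ln t)$.

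**Key words:** Global optimization, Simulated annealing, Rate of convergence, Boundary minimizer, Image estimation

## 1. Introduction

This paper concerns the speed at which a digital diffusion network approaches the global minimizer $v^*$ of an energy $\mathcal E$. Such networks are used to segment and restore images. In those problems the energy typically has many local minima, and $v^*$ lies on the boundary of a hypercube.

The underlying model is due to Wong (1991). Given a sigmoid $g$ and $f=g'\circ g^{-1}$, the state of node $\alpha$ at temperature $T$ obeys
$$dv_\alpha=-f(v_\alpha)\,\partial_\alpha\mathcal E(v)\,dt+Tf'(v_\alpha)\,dt+\sqrt{2Tf(v_\alpha)}\,dw_\alpha. \tag{1.1}$$
Cai et al. (1995) introduced a discrete version, which was analyzed by Yin et al. (2000). Yin and Kelly (2002, Theorems 3.11, 4.1 and 4.3) obtained a linear diffusion limit for the error scaled by $\sqrt{\ln t}$. They assume that the iterates converge to $v^*$ and that $v^*$ is an interior point. They also impose a Liapunov condition that excludes other local minima; see Remark 2.1.

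More is known on $\mathbb R^r$. Márquez (1997) found weak convergence rates for annealing diffusions. Pelletier (1998) and Yin (1999) did so for recursions of the type of Gelfand and Mitter (1991), with additive noise and polynomially decreasing steps. For Gaussian noise and such steps, Tang and Zhou (2021) proved polynomial tail bounds above the critical depth, and Wang and Zhu (2026) found the mean energy asymptotics of an implicit scheme at singular minima. Bras and Pagès (2021) obtained the Wasserstein rate $O((\ln t)^{-1/2})$ for uniformly elliptic multiplicative Gaussian noise, square summable steps and a large cooling constant. These results do not cover the network as it is implemented, with Bernoulli noise whose coefficient vanishes on the boundary.

Our main result is Theorem 3.11. It holds under conditions (A1)–(A3) below, for temperatures asymptotic to $c/\ln t$ with $c$ above the critical depth, and for small steps of size $o(1/\ln t)$. It improves the theorem of Yin and Kelly in three ways.

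1. Convergence is proved, any finite number of local minima is allowed, and the limit is identified as a stationary process.
2. The minimizer may lie on any face of the cube. Boundary coordinates converge at the faster rate $1/\ln t$. Their limit is a square-root diffusion for the logistic sigmoid. For the arctangent sigmoid it is a Verhulst diffusion, on a time scale longer by a factor of order $\ln t$.
3. The bound $O(1/\ln t)$ is replaced by an exact asymptotic formula for the mean energy.

The step condition is sharp. For every admissible non-Gaussian noise, and every positive value of $\varepsilon\ln t$, Theorem 4.1 gives an energy for which the algorithm with constant step $\varepsilon$ is in the wrong well at time $t$ with probability tending to one.

The proof uses the action and the embedded chains of Freidlin and Wentzell (1984), which were applied to annealing by Kushner (1987) and Hwang and Sheu (1990). We also use the balance of flows across cuts, as in Connors and Kumar (1989). The critical depth is that of Hajek (1988) and Holley et al. (1989). The normal and exponential marginals are those that Laplace's method gives for the Gibbs measure; compare Bochkina and Green (2014). The difficulties here are that the recursion does not preserve that measure and that its noise degenerates at the faces.

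Section 2 sets up the algorithm. Section 3 proves the error bound and the diffusion limit. Section 4 discusses step sizes, Section 5 treats image estimation, and Section 6 concludes. The letters $K$ and $\kappa$ stand for large and small positive constants, which may change from line to line.

## 2. Recursive algorithm

Let $Q$ be $\mathbb R^r$ or $[0,1]^r$, with interior $Q^\circ$. Write $\mathcal E_v$ for the gradient, and put
$$F(v)=\operatorname{diag}(f(v_\alpha)),\qquad \Phi=F^{1/2},\qquad D(v)=(f'(v_\alpha))_{\alpha\le r},\qquad q=|\Phi\mathcal E_v|^2 .$$
Starting from a fixed $v_0\in Q^\circ$, the algorithm is
$$v_{k+1}=v_k-a_kF(v_k)\mathcal E_v(v_k)+a_kT_kD(v_k)+\sqrt{2a_kT_k}\,\Phi(v_k)W_k. \tag{2.1}$$
The steps are deterministic, $t_k=\sum_{j<k}a_j\to\infty$, and $0<a_k\le\hat a$, where $\hat a\le1$ is the constant of Lemma 3.2. The temperatures are $T_k=\vartheta(t_k)$, where $\vartheta$ is a fixed positive nonincreasing function with $\vartheta(s)\ln s\to c\in(0,\infty)$. Set $v(s)=v_k$ for $s\in[t_k,t_{k+1})$.

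We use the following conditions.

**(A1)** $\mathcal E\in C^2(Q)$ has a bounded Hessian and a unique global minimizer $v^*$, with $\mathcal E(v^*)=0$. The stationary set $\mathsf M=\{v\in Q:q(v)=0\}$ is finite. If $Q=\mathbb R^r$, then $\mathcal E(v)\to\infty$ as $|v|\to\infty$, and $\mathcal E\le K(1+|\mathcal E_v|^2)$.

**(A2)** The components $W_{\alpha,k}$ are i.i.d. with mean $0$ and variance $1$, and $\Lambda(z)=\ln Ee^{zW_{\alpha,k}}$ is finite near $0$.

- If $Q=\mathbb R^r$, then $f$ is positive and $C^1$, and $f$, $1/f$ and $f'$ are bounded.
- If $Q=[0,1]^r$, then $f(z)=[z(1-z)]^pf_0(z)$, where $p\in\{1,2\}$ and $f_0\in C^1[0,1]$ is positive. Moreover $|W_{\alpha,k}|\le\bar w$ for a constant $\bar w$, with $\bar w<\sqrt2$ if $p=1$.

**(A3)** Let $J$ be the set of coordinates in which $v^*$ is interior. The matrix $A=(\partial_\alpha\partial_\beta\mathcal E(v^*))_{\alpha,\beta\in J}$ is positive definite, and $g_\alpha=|\partial_\alpha\mathcal E(v^*)|>0$ for $\alpha\notin J$.

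On the cube, $\mathsf M$ consists of the critical points of the restrictions of $\mathcal E$ to all faces. The logistic sigmoid gives $f(z)=z(1-z)$, so $p=1$. The arctangent sigmoid gives $f(z)=\pi^{-1}\sin^2\pi z$, so $p=2$. Symmetric $\pm1$ noise is admissible in every case.

The local minimizers $m_0=v^*,m_1,\dots$ of $\mathcal E$ on $Q$ belong to $\mathsf M$, and are therefore strict. Let $\mathcal E_i=\mathcal E(m_i)$. Let $H_{ij}$ be the infimum of $\max\mathcal E$ over paths in $Q$ from $m_i$ to $m_j$. The *critical depth* is
$$d^*=\max_j\,(H_{0j}-\mathcal E_j).$$

We observe the algorithm near a large time $t$. Define
$$T=\frac c{\ln t},\qquad \bar a=\max\{a_k:t/2\le t_k\le2t\},\qquad 
\theta=\begin{cases}\bar a&\text{for Gaussian noise},\\ \bar a/T&\text{otherwise}.\end{cases}$$
Limits in Section 3 are taken along any sequence for which
$$t\to\infty,\qquad\theta\to0. \tag{2.2}$$
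The steps may depend on $t$, so constant steps $\varepsilon\to0$ are included. The word "eventually" and the symbol $o(1)$ refer to (2.2). The constants $K$ and $\kappa$ never depend on $t$, $k$ or the steps.

REMARK 2.1. Yin and Kelly require a coercive $U\ge0$ with $U_v^\top F\mathcal E_v\ge\lambda U$ off a finite set, where $\lambda>0$. For tightness they need $U$ to behave like a nondegenerate quadratic near $v^*$. Such a $U$ decays exponentially along the flow $\dot v=-F\mathcal E_v$. If $z\ne v^*$ were stationary, the flow would carry the segment $[v^*,z]$ to paths with the same ends on which $U$ is arbitrarily small. This is impossible, since these paths cross a small sphere around $v^*$. Thus their conditions allow only one stationary point.

Our conditions on the noise and on $f$ are stronger than theirs. On $\mathbb R^r$ they ask only for a finite variance and allow $f$ to vanish, and on the cube they do not prescribe the order of the zeros of $f$.

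## 3. Rates of convergence

Assume (A1) and (A2) throughout. Nothing is asserted beyond time $2t$, so we may redefine $a_k=\bar a$ and $T_k=T$ once $t_k>2t$. Call $k$ *late* if $t_k\ge t/2$. Then $T_k/T\to1$ uniformly over late $k$, and eventually $T\le\min(1,2T_k)$ for all $k$.

We write $P_x$ and $E_x$ for the chain started from $x\in Q^\circ$ at a late index. All estimates are uniform in that index, and durations are measured by the clock $t_k$. Conditional expectation given $v_0,\dots,v_k$ is denoted by $E_k$. We put $\Delta\psi=\psi(v_{k+1})-\psi(v_k)$, and functions without an argument are evaluated at $v_k$.

### 3.1. ERROR BOUNDS

THEOREM 3.1. *Assume* (A1), (A2), (2.2) *and $c>d^*$. For each $h>0$ there is $\eta>0$ such that eventually*
$$P\Big(\sup_{|s-t|\le T^{-2}}\mathcal E(v(s))\ge h\Big)\le t^{-\eta}.$$

The proof rests on six lemmas. On the cube, let $\omega(z)=z(1-z)$ and $\Theta(v)=\sum_\alpha1/\omega(v_\alpha)$. Define
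$$U=1+\mathcal E^2\ \text{ if }Q=\mathbb R^r,\qquad U=1\ \text{ if }p=1,\qquad U=(1+T\Theta)^{1/2}\ \text{ if }p=2 .$$

LEMMA 3.2. *There are $\hat a>0$ and $K_0\ge1$, depending only on $\mathcal E$, $f$, $\vartheta$ and the noise law, with the following properties. The iterates stay in $Q^\circ$. For large $t$ and all $k$,*
$$E_kU(v_{k+1})-K_0\le(1-\mu_ka_k)(U(v_k)-K_0), \tag{3.1}$$
*with deterministic $\mu_k\in[\kappa T,1]$. In particular, $\sup_kEU(v_k)\le K$. No condition on $\theta$ is needed.*

*Proof.* Write $a=a_k$ and $z=v_{\alpha,k}$. If $p=2$, then $|\Delta v_\alpha|\le K\omega(a\omega+\sqrt{aT_k})\le\omega/4$ for small $\hat a$. If $p=1$ and $z$ is near $0$, then
$$v_{\alpha,k+1}\ge z(1-Ka)-\bar w\sqrt{2aT_kf(z)}+aT_kf'(z).$$
This quadratic in $\sqrt{aT_k}$ has discriminant $2\bar w^2f(z)-4(1-Ka)zf'(z)$, which is negative for small $z$ and $a$. The endpoint $1$ is symmetric, and all steps are uniformly small. So the iterates stay in $Q^\circ$.

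For a small fixed $\lambda>0$ we have $0\le\mathcal E(v-\lambda F\mathcal E_v)\le\mathcal E-\lambda q/2$. Hence $q\le K\mathcal E$. Also $|\mathcal E_v|^2\le K(1+\mathcal E)$. By Taylor's formula,
$$\begin{aligned}\Delta\mathcal E&=-aq+aT_kD^\top\mathcal E_v+\sqrt{2aT_k}\,\mathcal E_v^\top\Phi W_k+O(|\Delta v|^2),\\ |\Delta v|^2&\le K(a^2q+a^2T_k^2+aT_k|W_k|^2).\end{aligned} \tag{3.2}$$
Thus $E_k(\Delta\mathcal E)^2\le K(a^2q^2+a^2T_k^2(1+\mathcal E)+aT_kq)$, and for small $\hat a$,
$$E_k\Delta\mathcal E\le-\tfrac12aq+KaT_k(1+\mathcal E)^{1/2}, \tag{3.3}$$
$$E_k\Delta(\mathcal E^2)\le-\tfrac12aq\mathcal E+KaT_k(1+\mathcal E)^{1/2}(\mathcal E+T_k). \tag{3.4}$$
On $\mathbb R^r$ we have $q\ge\kappa\mathcal E-K$. So $E_k\Delta U\le a(K-\kappa U)$, which gives (3.1). For $p=1$, (3.1) is trivial.

Let $p=2$ and $\phi=1/\omega$. Then $f\phi'=(2z-1)f_0$ is $C^1$, $f\phi'^2=f_0(\phi^2-4\phi)$, and $|\phi^{(j)}|\le K\phi^{j+1}$ for $j\le3$. Taylor's formula gives
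$$\Delta\phi=\sqrt{2aT_kf}\,\phi'W_{\alpha,k}+O(a+aT_k\phi),$$
$$E_k\Delta\phi=-af\phi'\partial_\alpha\mathcal E+aT_k(f\phi')'+O(a^2+(aT_k)^{3/2}\phi).$$
Consequently,
$$\begin{gathered}|\Delta\Theta|\le K(a+\sqrt{aT_k}\,\Theta),\qquad |E_k\Delta\Theta|\le K(a+(aT_k)^{3/2}\Theta),\\ E_k(\Delta\Theta)^2\ge aT_k(\kappa\Theta^2-K)-Ka^2.\end{gathered} \tag{3.5}$$
We also have $|\Delta\Theta|\le\Theta/3$ and $(T\Theta)^2U^{-3}\ge U-2$. Hence, for small $\hat a$,
$$E_k\Delta U\le\frac{T}{2U}|E_k\Delta\Theta|-\frac{\kappa T^2}{U^3}E_k(\Delta\Theta)^2\le aT_k(K-\kappa U).\qquad\square$$

Under (2.2), for each fixed $K'$ and uniformly over late $k$,
$$\Lambda(z)=(\tfrac12+o(1))z^2,\qquad\Lambda'(z)=(1+o(1))z\qquad\text{for }|z|\le K'\sqrt{a_k/T}. \tag{3.6}$$
Put $N=|\mathsf M|+1$. The next lemma bounds the probability of climbing.

LEMMA 3.3. *Fix $0\le h_0<h_1$ and $\rho>0$. Eventually, for all $s\ge1$ and all $x$ with $\mathcal E(x)\le h_0$, the $P_x$-probability of leaving the component of $\{\mathcal E<h_1\}$ containing $x$ within time $s$ is at most $s^Ne^{-(h_1-h_0-\rho)/T}$.*

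*Proof.* Choose $\lambda\in(0,1)$ and $h_0<l_1<l_1'<\dots<l_n<l_n'<l_{n+1}=h_1$, with $n\le N$, so that no $[l_j,l_j']$ meets $\mathcal E(\mathsf M)$ and
$$\lambda\sum_j(l_j'-l_j)>h_1-h_0-\rho/2.$$
Choose $\delta\in(0,1]$ so that, on segments of length $\delta$ issuing from $\{\mathcal E\le h_1\}$, the energy varies by less than $\min_j(l_{j+1}-l_j')$. Call a step *long* if its length exceeds $\delta$, and *short* otherwise. We consider only steps from the compact set $\{\mathcal E\le h_1\}$.

A long step requires $|W_k|\ge\kappa/\sqrt{a_kT}$. Its probability is at most $Ke^{-\kappa/\sqrt{a_kT}}$, and at most $Ke^{-\kappa/(a_kT)}$ for Gaussian noise. In either case the exponent is at least $\kappa\max\{a_k^{-1/2},(T\sqrt\theta)^{-1}\}$ in absolute value. So the probability is eventually at most $a_ke^{-h_1/T}$, and long steps contribute at most $se^{-h_1/T}$.

On a short step the noise term of (2.1) is bounded, so
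$$|\Delta v|^2/T\le K(a_k^2q/T+a_k+R_k),\qquad R_k=\min\{a_k|W_k|^2,\sqrt{a_k/T}\,|W_k|\}.$$
For fixed $K'$, eventually $Ee^{K'R_k}\le1+K'a_kE[|W_k|^2e^{K'R_k}]\le1+Ka_k$. Now (3.2), (3.6) and Hölder's inequality with exponent $\beta\in(1,1/\lambda)$ give
$$E_k[e^{\lambda\Delta\mathcal E/T};\text{ short step}]\le\exp\{-\lambda(1-\beta\lambda-o(1))a_kq/T+Ka_k\}.$$

Consider $e^{\lambda(\mathcal E-l_j)/T}$, set to zero at the first long step. Its mean increment is nonpositive on $\{l_j\le\mathcal E\le l_j'\}$, where $q\ge\kappa$. It is at most $Ka_k$ on $\{\mathcal E<l_j\}$. By optional stopping, a passage by short steps from $\{\mathcal E\le l_j\}$ to $\{\mathcal E\ge l_j'\}$ within time $s$ has probability at most $Kse^{-\lambda(l_j'-l_j)/T}$.

An exit by short steps requires these $n$ passages in succession. The strong Markov property completes the proof. □

For $x,y\in Q^\circ$, let $V(x,y)$ be the infimum of $\frac14\int_0^S|u|^2$ over all $S$ and all piecewise continuous controls $u$ for which
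$$\dot\varphi=-F(\varphi)\mathcal E_v(\varphi)+\Phi(\varphi)u \tag{3.7}$$
runs from $x$ to $y$ within $Q^\circ$. This function satisfies the triangle inequality. For a proper subset $I\ni0$ of the indices of the local minimizers, put $H_I=\min\{H_{ij}:i\in I,\ j\notin I\}$.

LEMMA 3.4. *The function $V$ extends continuously to $(Q^\circ\cup\mathsf M)^2$, and:*

(a) $\mathcal E(x)+V(x,y)=\mathcal E(y)+V(y,x)$;

(b) $V(x,y)\le K(|x-z|+|y-z|)$ *for $x,y$ near $z\in\mathsf M$;*

(c) *for every $x\in Q^\circ$ there is $i$ with $V(x,m_i)=0$;*

(d) *for every $I$ there are $i\in I$ and $j\notin I$ with $V(m_j,m_i)\le H_I-\mathcal E_j$.*

*Proof.* The reversed path has control $2\Phi\mathcal E_v-u$, and $\frac14|2\Phi\mathcal E_v-u|^2=\frac14|u|^2-\frac d{ds}\mathcal E(\varphi)$. This proves (a).

Traverse a polygonal curve $\psi$ from $x$ to $y$ with $|\Phi^{-1}\dot\varphi|=\sqrt q+\delta$, and let $\delta\to0$. This gives
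$$V(x,y)\le\int\sqrt{q(\psi)}\,|\Phi^{-1}(\psi)\psi'|,$$
so $V$ is continuous on $(Q^\circ)^2$. Let $z\in\mathsf M$, and read $p=2$ below if $Q=\mathbb R^r$. On the ray $\psi(s)=z+s(x-z)$, $0<s\le1$,
$$\sqrt q\le K(s|x-z|)^{p/2},\qquad|\Phi^{-1}\psi'|\le Ks^{-p/2}|x-z|^{1-p/2}.$$
So any part of the ray costs at most $K|x-z|$, in either direction. On the segment from $z+s(x-z)$ to $z+s(y-z)$, the factor $|\Phi^{-1}\psi'|$ stays bounded as $s\to0$, while $q\to0$. This proves (b). The continuous extension follows from (b) and the triangle inequality.

For (c), the uncontrolled flow from $x$ stays in $Q^\circ$, is bounded, and satisfies $\int q\,ds<\infty$. It therefore has a limit point $z\in\mathsf M$, with $V(x,z)=0$ and $\mathcal E(z)\le\mathcal E(x)$. Among all $z\in\mathsf M$ with $V(x,z)=0$, choose one of least energy. If it is not a local minimizer, there are $y_n\to z$ in $Q^\circ$ with $\mathcal E(y_n)<\mathcal E(z)$. Along a subsequence, their flows have a common limit point $z'\in\mathsf M$. Then $V(z,z')=0$ and $\mathcal E(z')<\mathcal E(z)$, a contradiction.

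For (d), join a minimizer with index in $I$ to one with index outside $I$ by a path on which $\mathcal E\le H_I+\delta$. We may take the path in $Q^\circ$ except for its ends. By (c) and connectedness, it contains a point $x$ with $V(x,m_i)=V(x,m_j)=0$ for some $i\in I$ and $j\notin I$. By (a),
$$V(m_j,m_i)\le V(m_j,x)=\mathcal E(x)-\mathcal E_j\le H_I+\delta-\mathcal E_j.$$
There are finitely many pairs $(i,j)$, so we may let $\delta\to0$. □

LEMMA 3.5. *Let $C\subset Q^\circ$ be compact, let $B\subset Q^\circ$ be open, and let $b>\sup_{x\in C}\inf_{y\in B}V(x,y)$. There is $S_0$ such that eventually, for all $x\in C$,*
$$P_x(B\text{ is visited within time }S_0)\ge e^{-b/T}.$$

*Proof.* A control that steers $x$ into $B$ does the same for a neighborhood of $x$. By compactness, it suffices to treat one control $u$ of cost less than $b$.

Tilt the law of $W_k$ by a density proportional to $e^{z_k^\top W_k}$, where $z_k=\sqrt{a_k/(2T_k)}\,u$ and $u$ is evaluated at the elapsed time. By (3.6), the tilted law $\tilde P$ has relative entropy
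$$\mathcal H=T^{-1}\Big(\tfrac14\int|u|^2+o(1)\Big)$$
with respect to $P_x$. Under $\tilde P$, (2.1) is an Euler scheme for (3.7), with drift error $o(1)$ and a martingale term of variance $O(T)$. Apply the inequalities of Doob and Gronwall up to the exit from a compact tube around the controlled path. They show that the event $G$ of visiting $B$ has $\tilde P(G)\to1$. The entropy inequality
$$\tilde P(G)\ln(1/P_x(G))\le\mathcal H+\ln2 \tag{3.8}$$
gives the result. □

The next lemma shows that leaving the boundary layer has arbitrarily small exponential cost. From now on, a constant $K$ that multiplies $\rho$ does not depend on $\rho$.

LEMMA 3.6. *For each small $\rho>0$ there is a compact $C_\rho\subset Q^\circ$ such that eventually, whenever $U(x)\le4K_0$,*
$$P_x(C_\rho\text{ is visited within time }e^{K\rho/T})\ge e^{-K\rho/T}.$$

*Proof.* On $\mathbb R^r$, take $C_\rho=\{U\le4K_0\}$. On the cube the noise is not Gaussian, so $a=a_k\le\theta T$.

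*The case $p=2$.* Take $C_\rho=\{\Theta\le1/\rho\}$. For a constant $M$, put $\zeta=M/(T\Theta)$ and $\Psi(\Theta)=e^\zeta-\ln\Theta$. Then
$$\Theta|\Psi'|=1+\zeta e^\zeta,\qquad\Theta^2\Psi''=\Xi:=1+(2\zeta+\zeta^2)e^\zeta\ge(1+\zeta e^\zeta)\max(1,\zeta).$$
By (3.5), $|\Delta\zeta|\le KM\sqrt\theta\le1$ eventually. So $\Psi''$ changes by a bounded factor over one step. Outside $C_\rho$, (3.5) also gives $E_k(\Delta\Theta)^2\ge\kappa aT\Theta^2$. Therefore
$$E_k\Delta\Psi\ge aT\big[\kappa\Xi-K(1+\zeta e^\zeta)(\zeta/M+\sqrt{aT})\big]\ge\kappa aT,$$
if $M$ is large enough, independently of $\rho$.

Let $x\notin C_\rho$. Initially $\Psi\ge-\ln(K/T)$. Up to and including the entrance into $C_\rho$, we have $\Psi\le e^{2M\rho/T}$. Hence the mean entrance time is at most $KT^{-1}(e^{2M\rho/T}+\ln(K/T))$, and Markov's inequality applies.

*The case $p=1$.* Use the tilt of Lemma 3.5 with the constant control $u_\alpha=\sqrt\rho$ if $x_\alpha\le\frac12$, and $u_\alpha=-\sqrt\rho$ otherwise. Run it for a fixed time $s_0$, so short that no coordinate moves by $\frac14$ with tilted probability tending to one. The relative entropy is at most $K\rho/T$.

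By symmetry, consider a coordinate with $x_\alpha\le\frac12$. While $z=v_{\alpha,k}\le\frac34$, put $\zeta=(z+T^2)^{1/2}$. Then $|\Delta z|\le K\sqrt\theta\,\zeta^2$, so eventually
$$\Delta\zeta\ge\frac{\Delta z}{2\zeta}-\frac{(\Delta z)^2}{7\zeta^3}.$$
Under the tilted law,
$$\tilde E_k\Delta z\ge a(\kappa\sqrt{\rho z}-Kz+T_kf'),\qquad\tilde E_k(\Delta z)^2\le3aT_kf+Ka^2(z^2+T^2).$$
Since $\frac12f'(z)-\frac37f(z)/z\ge\frac1{14}f_0(0)-Kz$ and $a\le\theta T$, we obtain
$$\tilde E_k\Delta\zeta\ge\frac a\zeta(\kappa\sqrt{\rho z}+\kappa T-Kz)\ge a(\kappa\sqrt\rho-K\zeta).$$
Also $|\Delta\zeta|\le K\sqrt{aT}$, so the martingale part of $\zeta$ has variance $O(T)$. Iterating the linear inequality gives $\zeta\ge\kappa\sqrt\rho$ at time $s_0$, with tilted probability tending to one. Apply (3.8) with $C_\rho=[\kappa\rho,1-\kappa\rho]^r$. □

For small $\rho$, choose open balls $B_i$ whose closures lie in $Q^\circ$ and within distance $\rho$ of $m_i$. The ball $B_i$ need not contain $m_i$. Let $B=\bigcup_iB_i$.

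LEMMA 3.7. *There is $K_1>0$, independent of $\rho$, such that with $L=e^{K_1\rho/T}$, eventually*
$$P_x(B\text{ is not visited within time }s)\le KU(x)e^{-s/L}\qquad(x\in Q^\circ,\ s\ge0).$$

*Proof.* By Lemma 3.4(b) and (c), $\inf_{y\in B}V(x,y)\le K\rho$ for every $x\in Q^\circ$. Lemmas 3.5 and 3.6 then give $S=e^{K\rho/T}$ such that, from $\{U\le4K_0\}$, the set $B$ is visited within time $S$ with probability at least $1/S$.

Cut time into blocks of length between $S$ and $S+1$. By (3.1), the endpoint $x'$ of a block started at $x$ satisfies $E_xU(x')\le K_0+U(x)/4$. Following the device of Hairer and Mattingly (2011), put $\tilde U=1+U/(2K_0S)$. Treating $U(x)\le4K_0$ and $U(x)>4K_0$ separately, we find
$$E_x[\tilde U(x');\text{ no visit in the block}]\le\Big(1-\frac1{2S}\Big)\tilde U(x).$$
Iteration proves the lemma with $L=S^3$. □

*Proof of Theorem 3.1.* Choose $\gamma>0$ smaller than $h$, $c-d^*$, every $\mathcal E_j$ with $j\ne0$, and every $H_{ij}-\mathcal E_i$ with $i\ne j$. Take $\rho$ small compared with $\gamma$.

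*Step 1: transitions between wells.* Start in $B$ and put $\tau_0=0$. Let $\tau_{n+1}$ be the first elapsed time, at least $\tau_n+L$, at which an iterate lies in $B$. Let $Z_n$ be the index of the ball occupied at $\tau_n$, and let $P^{(n)}$ denote conditioning on the past at $\tau_n$. By Lemmas 3.2 and 3.7,
$$P^{(n)}(\tau_{n+1}-\tau_n>s)\le Ke^{-s/L}. \tag{3.9}$$
For $s=L^2$ this is eventually smaller than $e^{-K'/T}$, for every $K'$.

The balls $B_i$ and $B_j$ lie in different components of $\{\mathcal E<H_{ij}\}$. So Lemma 3.3 with $s=L^2$ gives, for $\varkappa=e^{K\rho/T}$,
$$P^{(n)}(Z_{n+1}=j)\le\varkappa e^{-(H_{ij}-\mathcal E_i)/T}\quad\text{on }\{Z_n=i\},\quad j\ne i. \tag{3.10}$$
For the pair $(i,j)$ of Lemma 3.4(d), we also have
$$P^{(n)}(Z_{n+1}=i)\ge\varkappa^{-1}e^{-(H_I-\mathcal E_j)/T}\quad\text{on }\{Z_n=j\}. \tag{3.11}$$
Indeed, by Lemmas 3.4 and 3.5, the chain reaches $B_i$ within time $S_0<L$ with probability at least $e^{-(H_I-\mathcal E_j+K\rho)/T}$. By Lemma 3.3, with probability at least $\frac12$ it then stays for time $L^2$ in its component of $\{\mathcal E<\mathcal E_i+\gamma\}$. This component meets no other ball. So $Z_{n+1}=i$ unless $\tau_{n+1}-\tau_n>L^2$.

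*Step 2: mean return times.* Let $n^*=\min\{n\ge1:Z_n=0\}$ and $\chi=1_{\{Z_0\ne0\}}$. For a finite $n_1$, define
$$u_i=e^{\mathcal E_i/T}E_x\#\{0\le n<n^*\wedge n_1:Z_n=i\}.$$
The number of transitions into $I$ exceeds the number out of $I$ by at most $\chi$. Take expectations and use (3.10) and (3.11). For some $j\notin I$,
$$\varkappa^{-1}e^{-H_I/T}u_j\le\chi+N^2\varkappa e^{-H_I/T}\max_{i\in I}u_i.$$
Thus $u_j\le\varkappa^3(\chi e^{H_I/T}+\max_{i\in I}u_i)$.

Start with $I=\{0\}$, where $u_0\le1$, and adjoin such a $j$ repeatedly. As long as an index $j$ is outside $I$, we have $H_I\le H_{0j}$. Hence $u_j\le e^{K\rho/T}(1+\chi e^{H_{0j}/T})$ for every $j\ne0$. By (3.9), each $\tau_{n+1}-\tau_n$ has conditional mean at most $KL$. Letting $n_1\to\infty$ gives
$$\begin{aligned}E_x(\tau_{n^*}-\tau_1)&\le e^{(K\rho-\gamma)/T}&&(x\in B_0),\\ E_x\tau_{n^*}&\le e^{(d^*+K\rho)/T}&&(x\in B\setminus B_0).\end{aligned} \tag{3.12}$$

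*Step 3: a deterministic time.* Put $t'=t-T^{-2}-1$ and $l_0=\lceil L^2\rceil$, and recall that $t=e^{c/T}$. By Lemmas 3.2 and 3.7 and by (3.12), the probability of no visit to $B_0$ during $[t/2,t']$ is at most
$$Ke^{-t/(8L)}+8t^{-1}e^{(d^*+K\rho)/T}\le e^{(K\rho-\gamma)/T}.$$

Suppose there is such a visit, but none during $[t'-l_0,t']$. Then, for some integer $l\in[l_0,t]$, there is a late visit during $[t'-l-1,t'-l)$ and none during $[t'-l,t']$. Start the construction of Step 1 at the first late visit in that unit interval. Since $\tau_1\ge1$, we must have $\tau_{n^*}>l$. By (3.9), (3.12) and Markov's inequality, the total probability of these events is at most
$$\sum_{l_0\le l\le t}\Big(Ke^{-l/(2L)}+\frac2l\,e^{(K\rho-\gamma)/T}\Big).$$
Since $\ln t=c/T$, this is again at most $e^{(K\rho-\gamma)/T}$, with a larger $K$.

Finally, apply Lemma 3.3 at the first visit to $B_0$ during $[t'-l_0,t']$, with $h_0=K\rho$, $h_1=\gamma$ and $s=2L^2$. The energy stays below $\gamma$ until time $t+T^{-2}$, except with probability $e^{(K\rho-\gamma)/T}$. For small $\rho$, the theorem follows with $\eta=\gamma/(2c)$. □

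### 3.2. A CRITERION FOR WEAK CONVERGENCE

Weak convergence of paths refers to the Skorohod topology on $[0,\infty)$. We use the following special case of Ethier and Kurtz (1986, Chapter 7, Theorem 4.1).

PROPOSITION 3.8. *Let a continuous drift $b$ and a continuous covariance $\Sigma$ define a well-posed martingale problem on a Euclidean space. Consider a sequence of adapted processes $(\xi_k)$, interpolated piecewise constantly with deterministic steps $\delta_k$, where $\sup_k\delta_k\to0$. Suppose that $\xi_0$ converges in law. Suppose also that*
$$\sum_k\Big(|E_k\Delta\xi-\delta_kb(\xi_k)|+|\operatorname{Cov}_k\Delta\xi-\delta_k\Sigma(\xi_k)|+E_k|\Delta\xi|^4\Big)\to0$$
*in mean, whenever the sum is stopped at a fixed time or at the exit from a fixed ball, whichever comes first. Then the interpolations converge weakly to the diffusion with coefficients $(b,\Sigma)$ and the limiting initial law.*

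### 3.3. DIFFUSION LIMIT

Assume in addition (A3) and $c>d^*$. Define the scaled errors
$$\nu(s)=T^{-1/2}\big(v_\alpha(s)-v_\alpha^*\big)_{\alpha\in J},\qquad y(s)=T^{-1}\big(|v_\alpha(s)-v^*_\alpha|\big)_{\alpha\notin J}.$$
Either vector may be absent. Put $F_*=\operatorname{diag}(f(v^*_\alpha))_{\alpha\in J}$, and $\sigma_\alpha=f_0(v_\alpha^*)$ for $\alpha\notin J$. The limit equations, driven by independent Brownian motions, are
$$dX=-F_*AX\,ds+\sqrt{2F_*}\,dw, \tag{3.13}$$
$$dY_\alpha=\sigma_\alpha Y_\alpha^{p-1}(p-g_\alpha Y_\alpha)\,ds+\sqrt{2\sigma_\alpha Y_\alpha^p}\,dw_\alpha,\qquad\alpha\notin J. \tag{3.14}$$
Extend the drift and variance in (3.14) to the line as $\sigma_\alpha y^{p-1}(p-g_\alpha|y|)$ and $2\sigma_\alpha|y|^p$. The equations are then nonexplosive and well posed, by the Yamada–Watanabe criterion if $p=1$ and by local Lipschitz continuity if $p=2$.

#### 3.3.1. *Tightness*

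As $v\to v^*$, Taylor's formula gives
$$\mathcal E/T=\tfrac12\nu^\top A\nu+\sum_{\alpha\notin J}g_\alpha y_\alpha+o(|\nu|^2+|y|). \tag{3.15}$$
Also $q\ge\kappa T|\nu|^2-KT^2|y|^2$ near $v^*$. Fix $h$ so small that on $\{\mathcal E<h\}$,
$$|\nu|^2\le K\mathcal E/T,\qquad q/T\ge\kappa\mathcal E/T-K|y|, \tag{3.16}$$
and the inward derivative of $\mathcal E$ in each coordinate $\alpha\notin J$ is at least $g_\alpha/2$. Let $\Omega$ be the event that $\mathcal E(v(s))<h$ for all $|s-t|\le T^{-2}$. By Theorem 3.1, $P(\Omega^c)\le t^{-\eta}$.

LEMMA 3.9. *Eventually, uniformly in $|s-t|\le T^{-2}/2$,*
$$E\big[|\nu(s)|^4+|y(s)|^2+(\mathcal E(v(s))/T)^2;\ \Omega\big]\le K.$$
*If $p=2$, then also $Ey_\alpha(s)^{-1/2}\le K$.*

*Proof.* Let $b_k=a_kT^{p-1}$, and note that $b_ky_\alpha^{p-1}\le a_k$. On $\{\mathcal E<h\}$,
$$E_k\Delta y_\alpha\le b_k(Ky_\alpha^{p-1}-\kappa y_\alpha^p),\qquad E_k(\Delta y_\alpha)^2\le Kb_k(a_ky_\alpha^{p+1}+y_\alpha^{p-1}+y_\alpha^p).$$
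Hence $E_k\Delta(y_\alpha^2)\le b_k(K-\kappa y_\alpha^2)$. By (3.4) and (3.16), on the same set,
$$E_k\Delta\big((\mathcal E/T)^2\big)\le a_k\big(K+K|y|^2-\kappa(\mathcal E/T)^2\big).$$

Start at time $t-T^{-2}$, and set both squares to zero from the first time that $\mathcal E\ge h$. They are then bounded by $KT^{-2}$. Iterating the first inequality for time $T^{-2}/4$ or longer bounds the mean of $|y|^2$ by $K+KT^{-2}e^{-\kappa/T}\le K$. Iterating the second for a further time $T^{-2}/4$ or longer bounds the mean of $(\mathcal E/T)^2$. The bound on $\nu$ follows from (3.16). If $p=2$, then $y_\alpha^{-1/2}\le U$, and Lemma 3.2 applies. □

#### 3.3.2. *Weak convergence from a given time*

LEMMA 3.10. *Let $s=s(t)$ satisfy $|s-t|\le T^{-2}/4$. Along any subsequence on which the initial values converge in law, the following hold.*

(a) *If $p=1$ or $y$ is absent, $(\nu,y)(s+\cdot)$ converges weakly to a solution of* (3.13)–(3.14).

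(b) *If $p=2$, $(\nu,y)(s+\cdot)$ converges weakly to a solution of* (3.13) *paired with a constant path, and $y(s+\cdot/T)$ converges weakly to a solution of* (3.14).

*Let $\xi$ be any of these processes. Let $\Gamma$ be a bounded measurable functional of the path on a bounded interval, continuous in the uniform norm. Let $\hat\Gamma(z)$ be its mean under the limit diffusion started at $z$. For uniformly bounded variables $\chi$ determined by the iterates up to time $s$, along the whole sequence,*
$$E\big[\chi\{\Gamma(\xi)-\hat\Gamma(\xi(0))\}\big]\to0. \tag{3.17}$$

*Proof.* For bounded $(\nu,y)$, (2.1) gives
$$E_k\Delta\nu=a_k(-F_*A\nu+o(1)),\qquad\operatorname{Cov}_k\Delta\nu=a_k(2F_*+o(1)),\qquad E_k|\Delta\nu|^4\le Ka_k^2.$$
For bounded $y$ and arbitrary $\nu$, it gives
$$E_k\Delta y_\alpha=b_k\big(\sigma_\alpha y_\alpha^{p-1}(p-g_\alpha y_\alpha)+o(1)+O(|v_k-v^*|)\big),$$
$$\operatorname{Var}_k\Delta y_\alpha=b_k(2\sigma_\alpha y_\alpha^p+o(1)),\qquad E_k|\Delta y_\alpha|^4\le Kb_k^2.$$
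Distinct coordinates have conditionally independent increments. On the cube, Lemma 3.9 shows that $E|v_k-v^*|\to0$ uniformly over the times involved. Apply Proposition 3.8 to $(\nu,y)$ with $\delta_k=a_k$. If $p=2$, apply it also to $y$ with $\delta_k=b_k$. This proves (a) and (b).

For (3.17), we may assume $1\le\chi\le2$ by linearity. Under the measure with density $\chi/E\chi$, the conditional moments after time $s$ are unchanged. The hypotheses just checked remain valid, and the initial values remain tight. Since $\hat\Gamma$ is continuous, (3.17) follows by passing to subsequences. □

#### 3.3.3. *The stationary limit*

THEOREM 3.11. *Assume* (A1)–(A3) *and $c>d^*$. Let $t\to\infty$ and $\bar a\ln t\to0$; for Gaussian noise, $\bar a\to0$ suffices. Then*
$$\big(\nu(t+\cdot),\ y(t+\cdot/T^{p-1})\big)$$
*converges weakly to the stationary solution $(X,Y)$ of* (3.13)–(3.14) *in which $X$ and the $Y_\alpha$ are independent, $X(0)\sim N(0,A^{-1})$, and $Y_\alpha(0)$ is exponential with mean $1/g_\alpha$. Moreover, $\mathcal E(v(t))/T$ converges in law to the gamma distribution with shape $r-|J|/2$ and scale $1$, and*
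$$(\ln t)\,E\mathcal E(v(t))\to c\,(r-|J|/2). \tag{3.18}$$

*Proof.* The law $N(0,A^{-1})$ is invariant for (3.13). The generator of (3.14) is $\sigma_\alpha e^{g_\alpha y}(e^{-g_\alpha y}y^p\varphi')'$. Its scale density $y^{-p}e^{g_\alpha y}$ is nonintegrable at $0$ and at $\infty$, and its speed density is proportional to $e^{-g_\alpha y}$. So the stated exponential law is invariant.

Drive two solutions by the same Brownian motion. For (3.13), their difference decays exponentially. For (3.14) with $p=1$, they remain ordered, and their mean distance decays like $e^{-\sigma_\alpha g_\alpha s}$. For $p=2$, Itô's formula gives
$$d(1/Y_\alpha)=\sigma_\alpha g_\alpha\,ds-\sqrt{2\sigma_\alpha}\,(1/Y_\alpha)\,dw_\alpha.$$
So the difference of the reciprocals is multiplied by $\exp(-\sqrt{2\sigma_\alpha}\,w_\alpha(s)-\sigma_\alpha s)$, which tends to zero.

Taking one solution stationary, we obtain the following property of each transition semigroup $\mathcal P_R$. For bounded continuous $\varphi$, the function $\mathcal P_R\varphi$ tends to the stationary mean of $\varphi$ as $R\to\infty$, uniformly on compact sets. Here the state space of $Y_\alpha$ is $[0,\infty)$ if $p=1$, and $(0,\infty)$ if $p=2$. Lemma 3.9 gives tightness in these spaces, with bounds that do not depend on $R$ at the times used below.

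In case (a) of Lemma 3.10, apply (3.17) at time $t-R$:
$$E\Gamma\big((\nu,y)(t+\cdot)\big)=E(\mathcal P_R\hat\Gamma)\big((\nu,y)(t-R)\big)+o(1).$$
Letting $R\to\infty$ proves the weak convergence.

In case (b), let $\Gamma_1$ and $\Gamma_2$ be bounded Lipschitz functionals of paths on $[0,S]$. By Lemma 3.10, $y(t+\cdot/T)$ is tight with continuous limits, so shifting its argument by $ST\to0$ has no effect in the limit. Also, $y$ is asymptotically constant on $[t-R,t+S]$. Applying (3.17) at $t+S$, and then at $t-R$, gives
$$\begin{aligned}E\big[\Gamma_1(\nu(t+\cdot))\,\Gamma_2(y(t+\cdot/T))\big]&=E\big[\Gamma_1(\nu(t+\cdot))\,\hat\Gamma_2(y(t+S))\big]+o(1)\\&=E\big[\Gamma_1(\nu(t+\cdot))\,\hat\Gamma_2(y(t-R))\big]+o(1)\\&=E\big[(\mathcal P_R\hat\Gamma_1)(\nu(t-R))\,\hat\Gamma_2(y(t-R))\big]+o(1).\end{aligned}$$
In the last line we may replace $y(t-R)$ by $y(t)$. Letting $R\to\infty$ shows that the left side equals $E\Gamma_1(X)\,E\hat\Gamma_2(y(t))+o(1)$. Finally, (3.17) at time $t-R/T$ gives
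$$E\hat\Gamma_2(y(t))=E(\mathcal P_R\hat\Gamma_2)(y(t-R/T))+o(1),$$
so $E\hat\Gamma_2(y(t))\to E\Gamma_2(Y)$. This proves joint convergence and independence.

The gamma limit follows from (3.15). By Lemma 3.9, $1_\Omega\mathcal E(v(t))/T$ is uniformly integrable. By Lemma 3.2 and the Cauchy–Schwarz inequality, $E[\mathcal E(v(t));\Omega^c]\le Kt^{-\eta/2}=o(T)$. This proves (3.18). □

## 4. Modifications and extensions

### 4.1. CONSTANT AND DECREASING STEP SIZES

One restart period of the constant-step algorithm of Yin and Kelly is (2.1) with $a_k=\varepsilon$ and $\vartheta(s)=1/\ln(s+A_0)$. If (A1)–(A3) hold and $d^*<1$, Theorem 3.11 applies whenever $t\to\infty$ and $\varepsilon\ln t\to0$. This allows $\exp(o(1/\varepsilon))$ iterations. For an interior minimizer, (3.13) is their limit equation with $H=F_*A$. Their additional drift $D(v^*)/\sqrt{\ln(t+A_0)}$ vanishes when the time origin tends to infinity.

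For a fixed sequence of steps, (2.2) holds if $a_k\ln t_k\to0$. Since $t_k\le k$, any nonsummable sequence with $a_k\le\hat a$ and $a_k=o(1/\ln k)$ is admissible. Neither monotonicity nor polynomial decay is needed.

### 4.2. NECESSITY OF THE STEP-SIZE CONDITION

When the step is comparable to the temperature, the whole law of the noise affects which well is preferred. An effect of this kind is known for stochastic gradient descent (Azizian et al., 2024). Here it shows that (2.2) cannot be relaxed.

THEOREM 4.1. *Let $r=1$, and let $Q$, $f$ and a non-Gaussian noise satisfy* (A2). *Fix $\vartheta$ and any number $\theta>0$. There are $\delta>0$ and an energy satisfying* (A1), (A3) *and $d^*<c$ such that, with $a_k\equiv\varepsilon$ and $t=e^{c\theta/\varepsilon}$,*
$$P(|v(t)-v^*|>\delta)\to1\qquad\text{as }\varepsilon\to0.$$

*Proof.* Here $\varepsilon=\theta T$. Put $G(u)=\Lambda(\sqrt{2\theta}\,u)/(\theta u)$ and $G(0)=0$. Near $0$, $G$ is analytic and increasing, with $G'(0)=1$. It is not linear, since the noise is not Gaussian. So there are $u_-<0<u_+$, arbitrarily close to $0$, with $G(u_+)/u_+\ne G(u_-)/u_-$. After reflecting the state and the noise if necessary, the first ratio is the larger. Choose small $\ell_\pm>0$ with
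$$u_+\ell_+<|u_-|\ell_-,\qquad G(u_+)\ell_+>|G(u_-)|\ell_-.$$

Write $\partial=\sqrt f\,d/dv$. In a fixed compact interval of $Q^\circ$, take $m_0<z<m_1$ at successive distances $\ell_+$ and $\ell_-$, measured by $dv/\sqrt f$. Choose a smooth function $u$ on $[m_0,m_1]$ with values in $[u_-,u_+]$, whose only zeros are simple zeros at $m_0$, $z$ and $m_1$. Take it close in $L^1$ to $u_+$ on $(m_0,z)$ and to $u_-$ on $(z,m_1)$.

Define $\mathcal E$ by $\mathcal E(m_0)=0$ and $\partial\mathcal E=G(u)$, and extend it by parabolas to a $C^2$ function on $Q$. Then $\mathcal E(m_1)>0$, so $v^*=m_0$, and (A1) and (A3) hold. For small $\ell_\pm$ we have $d^*=\mathcal E(z)-\mathcal E(m_1)<c$ and
$$\beta_0:=\int_{m_0}^z\frac{u\,dv}{\sqrt f}<\beta_1:=\int_z^{m_1}\frac{|u|\,dv}{\sqrt f}<c.$$
Fix $\beta\in(\beta_0,\beta_1)$ and put $S=e^{\beta/T}=o(t)$.

The functions $\psi$ below are smooth, and $\psi'$ has compact support in $Q^\circ$. By taking $u_\pm$ small, we can keep $\sup|\psi'|$ small enough for all exponential moments below to be finite. Dominated convergence gives
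$$E_ke^{\Delta\psi/T}\to\exp\{\theta\,\partial\psi\,[G(\partial\psi)-\partial\mathcal E]\}, \tag{4.1}$$
uniformly over late $k$ and compact subsets of $Q^\circ$.

*The chain reaches $m_1$.* Let $\Psi_0=-\mathcal E$ on the line, $\Psi_0=v-1$ if $p=1$, and $\Psi_0=\ln v$ if $p=2$. Then $\Psi_0\le0$, and $E|\Psi_0(v_k)|\le K/T$ by Lemma 3.2. There is $l<m_0$ in $Q^\circ$ such that
$$E_k\Delta\Psi_0\ge\kappa\varepsilon T\ \text{ for }v_k\le l,\qquad E_k\Delta\Psi_0\ge-K\varepsilon\ \text{ on }[l,m_1].$$
On the line, the first bound follows from (3.3). For $p=1$, it follows from $\mathcal E'<0$ and $f'(0)>0$. For $p=2$, we have $|\Delta v|/v=O(\varepsilon)$, and Taylor's formula gives $E_k\Delta\ln v\ge\varepsilon T_k(f'/v-f/v^2)-K\varepsilon^3$ near $0$, where $f'/v-f/v^2\to f_0(0)>0$.

Set $u=0$ to the left of $m_0$, and take $l'<l$ in $Q^\circ$. Choose a nondecreasing $\psi$ with $\psi(l)=0$, $\sup\psi<\beta$, and $\partial\psi>\max(u,0)$ on $[l',m_1]$. By (4.1), the mean increment of $e^{\psi/T}$ is at least $\kappa e^{\psi/T}$ on $[l',m_1]$. To the left of $l'$ it is at least $-e^{-\kappa/T}$.

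Thus $e^{\psi/T}+\Psi_0$ has mean increment at least $\kappa\varepsilon T$ whenever $v_k<m_1$, and it is bounded above by $e^{\sup\psi/T}$. Starting at time $t-S$, the mean time needed to reach $\{v\ge m_1\}$ is therefore $o(S)$.

*The chain does not return.* Choose $z<z_1<z_2<m_1$ and a nonincreasing $\psi$ with $\psi(z_2)=0$, $\psi(z_1)>\beta$, and $u<\partial\psi<0$ on $[z_1,z_2]$. By (4.1), the mean increment of $e^{\psi/T}$ is negative on $[z_1,z_2]$. For $v_k\ge z_2$, the linear growth of $\mathcal E'$ gives
$$v_{k+1}\ge z_2-K\varepsilon-\sqrt{2\varepsilon T_k\sup f}\,|W_k|,$$
so $E_ke^{\psi(v_{k+1})/T}\le K$. By optional stopping, the probability of going from $\{v\ge m_1\}$ to $\{v\le z_1\}$ within time $S$ is at most $K(1+S/\varepsilon)e^{-\psi(z_1)/T}\to0$. Hence $P(v(t)>z_1)\to1$. □

## 5. Applications to image processing

The segmentation energy (5.1) of Yin and Kelly (2002) contains a penalty that forces its minimizer to a vertex. Their rate theorem therefore does not apply to it. Theorems 3.1 and 3.11, with $J=\emptyset$, give the following.

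COROLLARY 5.1. *Under the conditions of Theorem 3.11, suppose that $v^*$ is a vertex of the cube. Then the variables $(\ln t)|v_\alpha(t)-v^*_\alpha|$ converge jointly to independent exponential variables with means $c/g_\alpha$. For some $\eta>0$, rounding $v(t)$ eventually returns $v^*$ with probability at least $1-t^{-\eta}$.*

In their joint restoration and segmentation model, each of $n$ pixels has an intensity and a binary label. Suppose that the optimal intensities are interior and that the conditions of Theorem 3.11 hold. Then the intensity errors have order $(\ln t)^{-1/2}$, and the label errors have order $(\ln t)^{-1}$. The mean excess energy is asymptotic to $3nc/(2\ln t)$.

The limiting marginals do not depend on the sigmoid, but the relaxation time of the labels does. It is of order $1$ for the logistic sigmoid and of order $\ln t$ for the arctangent sigmoid. Conditions (A1), (A3) and $c>d^*$ depend on the observed image and must be checked for it.

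## 6. Conclusion

Under (A1)–(A3), with cooling above the critical depth and small steps of size $o(1/\ln t)$, the digital diffusion network has a stationary diffusion limit at interior and boundary minimizers alike. For non-Gaussian noise, this step condition cannot be relaxed uniformly over energies. We have not treated the case $c=d^*$, multiple or degenerate global minimizers, measurement noise, or zeros of $f$ of other orders.
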